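# Latent Semantic Indexing: An Elementary Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou, Raghavan, Tamaki and Vempala showed that, on a pure $\epsilon$-separable corpus, latent semantic indexing (LSI) makes documents on one topic parallel and documents on different topics orthogonal, up to an error of $O(\epsilon)$. Their argument uses graph conductance and the perturbation theory of invariant subspaces. We give a short proof that uses neither. The case $\epsilon=0$ is a variance computation, and the case $\epsilon>0$ follows from the theorems of Eckart–Young and Pythagoras. We make explicit the conditions that the result needs, and show by examples that it fails without them. Our bound on the length of the documents has the optimal order in $\epsilon$ and the size of the corpus.

## 1 Introduction

Two documents on the same subject may have few words in common, and a retrieval system that compares them word by word will miss the connection. *Latent semantic indexing* [5] responds by projecting the documents onto the leading singular vectors of the term-document matrix before comparing them. Papadimitriou, Raghavan, Tamaki and Vempala [11] gave a mathematical explanation of its success. In their model each document is drawn from one of $k$ topics, and each topic puts all but $\epsilon$ of its probability on a vocabulary of its own. Their main result (Theorems 2 and 3 of [11]) is that, with probability $1-O(1/m)$, rank-$k$ LSI gives *every* pair among $m$ documents the right cosine, 1 or 0, up to $O(\epsilon)$. This paper gives a simpler proof of that result.

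### LSI and perturbation

The argument in [11] has two parts. For $\epsilon=0$, a spectral gap is obtained by estimating the conductance of a random weighted graph. For $\epsilon>0$, a theorem of Stewart bounds the motion of the LSI space. The closest later analyses, by Azar et al. [3] and by Ando and Lee [2], treat other models and also rest on subspace perturbation theorems; the latter brings out the role of balance among the topics. Ke and Wang [8] obtain fine entrywise bounds on singular vectors in topic models, by a considerably longer analysis.

In Section 4 we dispense with both parts. For $\epsilon=0$ we compute the expected term-term matrix, which is a rank-$k$ matrix plus a small diagonal, and apply Chebyshev's inequality. This formula is familiar from the method of moments (see [1]).

For $\epsilon>0$ we estimate no eigenvalue at all. The LSI space fits the documents at least as well as the span of the topics does, and it follows that each document lies within $O(\sqrt\epsilon)$ of it. This comparison is borrowed from spectral clustering; see Drineas et al. [6], McSherry [10], and Kannan, Salmasian and Vempala [7]. The triangle inequality would now give an error of $O(\sqrt\epsilon)$, which is too weak. But an orthogonal projection changes an inner product by exactly the inner product of the *two* residuals, so the error is $O(\epsilon)$.

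Some care is needed with the statements. The introduction of [11] assumes that documents are long enough, but the displayed theorems omit this assumption, and they are false without it. We state the length required and the parameters on which the constants depend. For raw word counts we also need a moment condition on the lengths. The examples at the end of Section 4 show why these qualifications are needed.

Finally, Theorem 3 of [11] is stated for a perturbed $\epsilon$-separable corpus, while its proof treats a perturbed 0-separable one. Section 4 proves the stated version. Section 5 proves the other, for which documents of constant length suffice. The separate results of [11] on random projection and on a graph model are not treated here.

## 2 LSI background

Let $A$ be an $n\times m$ matrix, with a row for each term and a column for each document. We write $|\cdot|$ for Euclidean length, and $\|\cdot\|_2\le\|\cdot\|_F$ for the spectral and Frobenius norms. The *LSI space* is spanned by $k$ orthonormal eigenvectors of $AA^T$ with the largest eigenvalues, ties being broken arbitrarily. Let $P$ be the orthogonal projection onto it. Rank-$k$ LSI represents the column $a$ by $Pa$.

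**Theorem 1** *(Eckart and Young.) If $C$ has rank at most $k$, then $\|A-PA\|_F\le\|A-C\|_F$.*

Let $\lambda_{k+1}(S)$ denote the $(k+1)$st largest eigenvalue of a symmetric $n\times n$ matrix $S$ (zero if $n=k$). If $T$ has rank at most $k$, then

$$\lambda_{k+1}(S)\le\|S-T\|_2, \tag{1}$$

because the span of the first $k+1$ eigenvectors of $S$ contains a unit vector $z$ with $Tz=0$.

## 3 The probabilistic corpus model

We use the pure, style-free model of [11]. There are $k$ *topics* $p_1,\dots,p_k$, each a probability vector on the $n$ terms and each occurring with positive probability. To generate a document, draw a topic $t$ and a length $\ell$ from some joint distribution, and then draw $\ell$ words independently from $p_t$. A *corpus* consists of $m\ge2$ independent documents. The model is *$\epsilon$-separable*, $0\le\epsilon<1$, if there are disjoint sets of terms $U_1,\dots,U_k$ with $p_t(U_t)\ge1-\epsilon$.

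Document $d$ has topic $t(d)$, length $\ell_d$, and vector of relative frequencies $x_d$. Since $x_d$ is a probability vector, $|x_d|\le1$. Column $d$ of the term-document matrix $B$ is $s_dx_d$, where either $s_d=1$ throughout (frequencies) or $s_d=\ell_d$ throughout (counts). We omit the subscript when speaking of a single random document. Put

$$r_d=\frac{s_d^2}{\mathbf E[s^2]},\qquad K=\mathbf E[r^2],\qquad w_t=\mathbf E[r\,\mathbf 1_t],$$

where $\mathbf 1_t$ indicates that the topic is $t$. The $w_t$ sum to 1. For frequencies, or for documents of equal length, $K=1$ and $w_t$ is just the probability of topic $t$. For counts we assume that $K$ is finite; it is at most $c^2$ if the lengths vary by a factor of at most $c$.

Our bounds involve the quantities

$$w=\min_t w_t,\qquad \nu=\min_t|p_t|,\qquad \gamma=w\nu^2,\qquad \beta=\max_{t,i}\,w_t\,p_t(i).$$

In every model $w/n\le\gamma\le\beta$, since $1/n\le|p_t|^2\le\max_i p_t(i)$. In [11] all term probabilities are at most a small constant $\tau$, so that $\beta\le\tau$. We shall not need $\tau$ to be small.

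The vector $x$ is an average of $\ell$ independent coordinate vectors. Separating the pairs of distinct positions from the pairs of equal positions gives

$$\mathbf E[xx^T\mid t,\ell]=\Big(1-\frac1\ell\Big)p_tp_t^T+\frac1\ell\,\mathrm{diag}(p_t). \tag{2}$$

In particular, $\mathbf E[\,|x-p_t|^2\mid t,\ell\,]\le1/\ell$.

Besides Chebyshev's inequality we use two standard tail bounds (see [9]).

- *Chernoff's bound.* If $X$ is a sum of independent 0–1 variables and $\mathbf EX\le M$, then $\Pr(X\ge2M)\le e^{-M/3}$.
- *The bounded differences inequality.* If $f$ is a function of $\ell$ independent variables, and changing any one of them changes $f$ by at most $c$, then $\Pr(f\ge\mathbf Ef+a)\le e^{-2a^2/(\ell c^2)}$ for $a>0$.

## 4 An analysis of LSI

Following [11], call the rank-$k$ LSI *$\delta$-skewed* if the vectors $v,v'$ that it assigns to any two documents satisfy

$$v\cdot v'\le\delta\,|v||v'|\ \text{ for different topics},\qquad v\cdot v'\ge(1-\delta)\,|v||v'|\ \text{ for the same topic}.$$

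(The parentheses are missing in the printed definition.) The property is unaffected by positive rescaling of the vectors, and it always holds with $\delta=2$.

We need one lemma. It says that when the columns form $k$ tight clusters, none of negligible weight, LSI changes inner products only by about the *square* of the cluster radius.

**Lemma 1** *Let $A$ have columns $s_dy_d$, with $s_d>0$, divided into $k$ classes. Suppose that $|y_d-p_t|\le\rho$ for every $d$ in class $t$, and that each class carries at least a fraction $\alpha>0$ of $\sum_d s_d^2$. Then for all $d,d'$,*

$$|y_d-Py_d|\le\frac{3\rho}{\sqrt\alpha}\qquad\text{and}\qquad|Py_d\cdot Py_{d'}-y_d\cdot y_{d'}|\le\frac{9\rho^2}{\alpha}.$$

The appendix derives this from Theorem 1 in a few lines. We number the next two theorems as in [11]. Their proofs are independent of each other.

**Theorem 2** *Consider a pure, 0-separable model with $k$ topics in which every document has length at least $3\beta/\gamma$. With probability at least $1-144K/(\gamma^2m)$, the rank-$k$ LSI of $B$ is 0-skewed.*

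*Proof.* Let $S=\frac1m\sum_d r_dx_dx_d^T$, a positive multiple of $BB^T$. By (2),

$$\mathbf ES=T+D,\qquad T=\sum_t a_t\,p_tp_t^T,$$

where $a_t=\mathbf E[r(1-1/\ell)\mathbf 1_t]\ge2w/3$, because $\ell\ge3$. The matrix $D$ is diagonal, and its entry at $i\in U_t$ is $\mathbf E[r\mathbf 1_t/\ell]\,p_t(i)$, which lies between 0 and $\gamma/3$.

The documents are independent, so $\mathbf E\|S-\mathbf ES\|_F^2\le\mathbf E[r^2|x|^4]/m\le K/m$. By Chebyshev's inequality, with the stated probability,

$$\|S-\mathbf ES\|_F\le\gamma/12. \tag{3}$$

Now $S$ is block diagonal, with a block for each $U_t$ and zeros elsewhere. Let $\theta_t$ be the largest eigenvalue of block $t$, and let $u_t$ be a corresponding unit eigenvector, supported on $U_t$. We may take $u_t\ge0$: the entries of $S$ are nonnegative, so taking absolute values cannot decrease $u_t^TSu_t$. By (3) and (1),

$$\theta_t\ge\frac{p_t^TSp_t}{|p_t|^2}\ge\frac{2\gamma}3-\frac\gamma{12}=\frac{7\gamma}{12},\qquad \lambda_{k+1}(S)\le\|S-T\|_2\le\frac\gamma3+\frac\gamma{12}=\frac{5\gamma}{12}. \tag{4}$$

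Hence the orthonormal eigenvectors $u_1,\dots,u_k$ span the LSI space. A document on topic $t$ is a nonnegative vector supported on $U_t$, so its projection is a nonnegative multiple of $u_t$. □

For topics of equal weight that are uniform on vocabularies of equal size, $\beta=\gamma$. Three words per document then suffice, however large the vocabularies are.

**Theorem 3** *Consider a pure, $\epsilon$-separable model with $k$ topics, $0<\epsilon<1$, in which every document has length at least $8\epsilon^{-1}\ln m$. With probability at least $1-6K/(w^2m)$, for every $F$ with $\|F\|_2\le\epsilon$, the rank-$k$ LSI of $A=B+F$ is $O(\epsilon/\gamma)$-skewed. The implied constant is absolute.*

*Proof.* We may assume $\epsilon\le\gamma/700$, since LSI is always 2-skewed. With the stated probability:

(a) every document has at most a fraction $2\epsilon$ of its words outside $U_{t(d)}$;

(b) every document has $|x_d-p_{t(d)}|\le\sqrt\epsilon$;

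(c) every topic carries at least a fraction $w/3$ of $\sum_d s_d^2$.

Indeed, given its topic and length, a document violates (a) with probability at most $e^{-\epsilon\ell/3}\le m^{-2}$, by Chernoff's bound. The quantity $|x-p_t|$ has mean at most $\ell^{-1/2}\le\sqrt\epsilon/2$, and one word changes it by at most $\sqrt2/\ell$. So a document violates (b) with probability at most $e^{-\epsilon\ell/4}\le m^{-2}$. By Chebyshev's inequality, except with probability $4K/(w^2m)$, each sum $\frac1m\sum_{t(d)=t}r_d$ lies between $w_t/2$ and $3w_t/2$, which gives (c).

Write column $d$ of $A$ as $s_dy_d$, and let $v_d=Py_d$. Since $s_d\ge1$, we have $|y_d-x_d|\le\epsilon$. Thus Lemma 1 applies with $\rho=2\sqrt\epsilon$ and $\alpha=w/3$. Its first bound gives $|v_d-p_{t(d)}|\le13\sqrt{\epsilon/w}\le\nu/2$, and so

$$|v_d|\ge\nu/2. \tag{5}$$

Suppose that $d$ and $d'$ have different topics. By (a), the terms inside $U_{t(d)}$ contribute at most $2\epsilon$ to $x_d\cdot x_{d'}$, and so do the terms outside it. Hence $|y_d\cdot y_{d'}|\le4\epsilon+2\epsilon+\epsilon^2\le7\epsilon$, and the second bound of the lemma gives

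$$|v_d\cdot v_{d'}|\le7\epsilon+108\epsilon/w.$$

If they have the same topic, then

$$|v_d||v_{d'}|-v_d\cdot v_{d'}\le\tfrac12|v_d-v_{d'}|^2\le\tfrac12|y_d-y_{d'}|^2\le8\epsilon.$$

By (5), both right-hand sides are at most $(460\epsilon/\gamma)\,|v_d||v_{d'}|$. □

With counts and still longer documents, the factor $1/\gamma$ improves. Let $\tau\le1$ bound the term probabilities, put $\rho=\epsilon\tau\sqrt w$, and let all lengths be at least $32\rho^{-2}\ln m$. The argument for (b) then gives $|x_d-p_{t(d)}|\le\rho/2$, while $|y_d-x_d|\le\epsilon/\ell_d\le\rho/2$. Distinct topics have $p_t\cdot p_{t'}\le2\epsilon\tau$, so their documents have $|y_d\cdot y_{d'}|\le5\epsilon\tau$. The same proof with this $\rho$ shows that LSI is $O(\epsilon\tau/\nu^2)$-skewed. For nearly flat topics, such as those in the experiments of [11], $\tau/\nu^2$ is close to 1, and the bound is $O(\epsilon)$ with an absolute constant.

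### Examples

The following examples are not used in the proofs; they explain the hypotheses. Each has two equally likely topics and $F=0$, and in each the term probabilities can be made smaller than any given $\tau$.

*The length in Theorem 2.* Let the topics be uniform on disjoint sets of $N\ge2$ and $N'\ge N$ terms. Let all documents have length $L<N'/N=\beta/\gamma$. By (2), every eigenvalue of the first block of $\mathbf ES$ is at least $1/(2LN)$, while the second block has norm $1/(2N')$. So, with probability tending to 1 as $m\to\infty$, the LSI plane lies in the first block. It is spanned by the projections of the documents on the first topic, which are therefore not all parallel. For these models the length in Theorem 2 is optimal within a factor of 3.

*The length in Theorem 3.* Fix $C\ge1$ and $0<\epsilon\le1/(4C)$. Let $|U_1|=|U_2|$, and let each topic spread mass $1-\epsilon$ evenly on its own set and $\epsilon$ evenly on the other. Let all lengths be $\ell=\lceil c\epsilon^{-1}\ln m\rceil$, and let $m\to\infty$. A document has exactly $j=\lceil2C\epsilon\ell\rceil$ words in the wrong set with probability at least $(\epsilon\ell/j)^j(1-\epsilon)^\ell$. This eventually exceeds $m^{-1/2}$ if $c>0$ is small enough in terms of $C$. So, with probability tending to 1, such a document occurs on the first topic.

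Meanwhile $S\to\frac12(p_1p_1^T+p_2p_2^T)$ in probability, so the LSI plane tends to the span of the indicators of $U_1$ and $U_2$. In that plane our document has limiting direction $(1-2C\epsilon,\,2C\epsilon)$, and a typical document on the second topic has limiting direction $(\epsilon,\,1-\epsilon)$. The cosine of these directions is at least $2C\epsilon$, so LSI is not $C\epsilon$-skewed. Thus the order $\epsilon^{-1}\log m$ cannot be lowered.

*The constant in Theorem 3.* Let each topic put mass $\epsilon$ on one shared term, and spread the rest evenly on $N\ge\epsilon^{-2}$ terms of its own. The cosine of $p_1$ and $p_2$ exceeds $1/2$. By Lemma 1, the same holds after LSI for sufficiently long documents on the two topics. So the constant in $O(\epsilon)$ must depend on the topics.

*The moment $K$.* Take the first example with $N'=N$, using counts. Let the length be $\Lambda$ with probability $1/m$, and $L$ otherwise. With probability bounded away from zero, exactly two documents have length $\Lambda$ and both are on the first topic. As $\Lambda\to\infty$, a $2\times2$ minor of their columns has order $\Lambda^{3/2}$, by the central limit theorem. The first singular value of these two columns is at most $2\Lambda$, so the second tends to infinity in probability. The second block of $B$ has norm at most $L\sqrt m$, and LSI fails as in the first example. So for counts a lower bound on the lengths is not enough.

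*Other weightings.* It is remarked in [11] that 0–1 entries would serve equally well. For Theorem 3 this is not so: in the second example, very long documents contain every term, and all columns coincide. Theorem 2 does survive. As the minimum length grows, $\mathbf E[BB^T/m]$ tends to $\sum_t\Pr(t)\chi_t\chi_t^T$, where $\chi_t$ indicates the support of $p_t$. Our proof applies with this matrix as $T$ once the lengths exceed a constant depending on the model.

## 5 Short documents with noise

At the lengths that Theorem 3 requires, documents on one topic are already close, and the content of the theorem is that LSI keeps all their angles in only $k$ dimensions. In Theorem 2, by contrast, most documents on one topic may have no word in common, and LSI makes them parallel. We now show that this effect survives a perturbation, which is the second reading of Theorem 3 of [11].

Here we do compare two subspaces. The lemma we use is a form of the Davis–Kahan inequality [4] (see also [12]), and is proved in the appendix.

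**Lemma 2** *Let $S,S'$ be symmetric, and let $u_1,\dots,u_k$ be orthonormal eigenvectors of $S$ with eigenvalues $\theta_t\ge\lambda_{k+1}(S')+g$, where $g>0$. Let $Q$ project onto their span, and let $P$ project onto the first $k$ eigenvectors of $S'$. Then $\|P-Q\|_F\le\sqrt2\,\|S'-S\|_F/g$.*

**Theorem 4** *In the setting of Theorem 2, let $\mu$ be the least positive term probability and let $h=w\mu^2/4$. With probability at least $1-10K/(h^2m)$, for every $\epsilon\ge0$ and every $F$ with $\|F\|_2\le\epsilon$, the rank-$k$ LSI of $A=B+F$ is $O(\epsilon/(\gamma h))$-skewed. The implied constant is absolute.*

*Proof.* We may assume that $\epsilon\le\gamma h/206$ and that $U_t$ is the support of $p_t$. Keep the notation of the proof of Theorem 2. By Chebyshev's inequality, with the stated probability, $\|S-\mathbf ES\|_F\le h/3$ and $\frac1m\sum_d r_d\le2$. Since $h/3\le\gamma/12$, (4) holds.

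Every entry of block $t$ of $S$ is at least $2w\mu^2/3-h/3\ge2h$. Also $\theta_t\le\mathrm{tr}\,S\le2$, and the entries of $u_t$ sum to at least 1. So $\theta_tu_t=Su_t$ shows that $u_t(i)\ge h$ for all $i\in U_t$. Hence $x_d\cdot u_{t(d)}\ge h$ for every $d$.

Write column $d$ of $A$ as $s_dy_d$, and let $S'=\frac1m\sum_d r_dy_dy_d^T$. From $|y_d-x_d|\le\epsilon$ we get $\|S'-S\|_F\le2(2\epsilon+\epsilon^2)\le6\epsilon$. By (1) and (4), $\lambda_{k+1}(S')\le5\gamma/12+6\epsilon\le\gamma/2$. Lemma 2, with $g=\gamma/12$, now gives

$$|Py_d-(x_d\cdot u_{t(d)})\,u_{t(d)}|=|Py_d-Qx_d|\le\epsilon+\|P-Q\|_F\le103\epsilon/\gamma.$$

So a positive multiple of $Py_d$ lies within $\zeta=103\epsilon/(\gamma h)\le1/2$ of $u_{t(d)}$, and $Py_d/|Py_d|$ lies within $2\zeta$ of it. The $u_t$ are orthonormal, so LSI is $4\zeta$-skewed. □

Taking $F=0$, we also see that with probability $1-O(1/m)$ no document in Theorem 2 is mapped to zero.

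## 6 Conclusion and further work

The main result of [11] needs only the second moment of a document, standard tail bounds, and the least-squares property of LSI. We have not tried to optimize the constants. In particular, the length $\epsilon^{-1}\log m$ gives skew $O(\epsilon/\gamma)$, whereas we obtain $O(\epsilon\tau/\nu^2)$ only for much longer documents. Does the better bound hold at the shorter length, and is there an equally short proof? It would also be interesting to see how far Lemma 1 extends to documents that mix several topics.

## 7 Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $z_d=y_d-Py_d$. The matrix with columns $s_dp_{t(d)}$ has rank at most $k$, so Theorem 1 gives

$$\sum_d s_d^2|z_d|^2\le\rho^2\sum_d s_d^2.$$

Each class therefore contains some $d$ with $|z_d|\le\rho/\sqrt\alpha$. Within a class, $|z_d-z_{d'}|\le|y_d-y_{d'}|\le2\rho$. Hence $|z_d|\le3\rho/\sqrt\alpha$ for every $d$. The second bound follows from the Pythagorean identity

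$$y_d\cdot y_{d'}=Py_d\cdot Py_{d'}+z_d\cdot z_{d'}.\qquad\blacksquare$$

*Proof of Lemma 2.* Expanding $u_t$ in an eigenbasis of $S'$ shows that

$$|(S'-S)u_t|=|(S'-\theta_tI)u_t|\ge g\,|u_t-Pu_t|.$$

Since $P$ and $Q$ both have rank $k$,

$$\|P-Q\|_F^2=2k-2\sum_t|Pu_t|^2=2\sum_t|u_t-Pu_t|^2\le\frac2{g^2}\|S'-S\|_F^2.\qquad\blacksquare$$
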